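\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{natbib}

\newcommand{\inprod}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\ud}[1]{\underline{#1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hh}{\mathrm{h}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{\omega}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\textsf{Hierarchically Compositional Kernels Dominate Their Base Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Avron, and Sindhwani built from a base kernel $k$ a hierarchical kernel $k_{\hh}$ whose matrices can be stored and inverted at linear cost, and they proved that $k_{\hh}$ inherits strict positive-definiteness. We prove a stronger statement under the same hypotheses: if the partitioning tree has $N$ nodes, then $k_{\hh}-k/(N-1)$ is positive-definite. The constant is optimal for every tree. For Mat\'ern kernels on a dyadic partitioning, we remove the dependence on the tree by adding a polynomial trend to each Nystr\"om step, which leaves the matrix structure unchanged. The factor $N-1$ then drops to the order of the tree depth for arbitrary admissible landmark points, and to a constant for a fixed grid of landmark points. Without the trend, the factor can grow like a power of $N$. With the grid, the regularized log-determinants of the two kernel matrices also agree up to a constant factor, for every data set and every regularization. Thus, a rank that does not grow with the data size preserves the two quantities that control the error of kernel ridge regression.
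\end{abstract}

\section{Introduction}
Kernel methods reduce a nonparametric learning problem with $n$ examples to linear algebra with a dense $n\times n$ matrix. To make large problems affordable, \citet{Chen2017} replaced the base kernel $k$ by a \emph{hierarchically compositional kernel}. It equals $k$ inside each leaf cell of a partitioning tree, and it connects different cells through a chain of Nystr\"om approximations with $r$ landmark points each. Training then takes $O(nr)$ memory and $O(nr^2)$ operations.

Their main theorem \citep[Theorem 6]{Chen2017} states that the new kernel is positive-definite whenever $k$ is positive-definite and the landmark matrices are invertible, and that strictness is inherited as well. This guarantee is qualitative. It does not say how small the eigenvalues can become, nor whether the functions that $k$ can represent remain in the hypothesis space at a comparable norm. The goal of this paper is to answer these questions with sharp bounds.

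\subsection{Preliminary}
A symmetric function $k$ on $S\times S$ is \emph{positive-definite} if all its kernel matrices $K=K(X,X)$ are positive semi-definite. It is \emph{strictly} so if these matrices are also invertible for distinct points. For $Y\subset S$, let $\cM(Y)$ be the space of finite combinations $\mu=\sum_ja_j\delta_{\bx_j}$ of point masses at distinct points of $Y$. We write
\[
\mu(f)=\sum_ja_jf(\bx_j),\qquad |\mu|_1=\sum_j|a_j|,\qquad
\inprod{\mu}{\mu'}_k=\sum_{jl}a_ja'_l\,k(\bx_j,\bx'_l),
\]
and we denote the associated seminorm by $\|\mu\|_k$.

The notation $k\preceq\gamma k'$ means that $\gamma k'-k$ is positive-definite, that is, $\|\mu\|_k^2\le\gamma\|\mu\|_{k'}^2$ for all $\mu$. We then say that $k'$ \emph{dominates} $k$ with factor $\gamma$. On any data set, each ordered eigenvalue of $K'$ is then at least $1/\gamma$ times that of $K$. In particular, $k'$ is strictly positive-definite if $k$ is. By the inclusion theorem of \citet{Aronszajn1950}, the reproducing kernel Hilbert spaces satisfy
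\begin{equation}\label{eqn:rkhs}
\cH_k\subset\cH_{k'}\quad\text{and}\quad\|f\|_{\cH_{k'}}^2\le\gamma\|f\|_{\cH_k}^2.
\end{equation}
Domination therefore controls the bias of kernel ridge regression. The variance at regularization $\lambda>0$ is controlled by
\[
\cI(K,\lambda)=\log\det(I+K/\lambda),
\]
which is twice the information gain of the corresponding Gaussian process.

\subsection{Guarantees for Approximate Kernels}
The first kind of guarantee is the preservation of definiteness. The theorem of \citet{Chen2017} appears in the same form in \citet[Theorem 2]{Chen2023}, and we know of no stronger version for this kernel. The multi-resolution approximation of \citet{Katzfuss2017} and the hierarchically semiseparable approximation of \citet{Xing2018} also preserve definiteness at any rank. These statements apply to general kernels or matrices, but they do not compare the approximation with the original.

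The second kind is an error bound. \citet{Xia2017} analyze hierarchical preconditioners in terms of the discarded singular values of scaled blocks, so the necessary rank depends on the matrix. \citet{Schaefer2021} obtain $\epsilon$-accurate sparse inverse Cholesky factors in $O(n\log^{2d}(n/\epsilon))$ time, for Green's functions of elliptic boundary value problems on homogeneously distributed points. An error bound is stronger than domination. However, a two-sided comparison with a Mat\'ern kernel is impossible for a hierarchical kernel of finite rank in dimension $d\ge2$ (Section~\ref{sec:logdet}).

The third kind is a statistical rate. Minimax rates are known for sketching with a rank that grows with $n$ \citep{Yang2017}, for Vecchia approximations with suitable conditioning sets of fixed size \citep{Szabo2024}, and for Fourier methods of cost $O(n\log n)$ \citep{Doumeche2026}. Bounds on the maximum of the information gain over all data sets are given by \citet{Vakili2021} and \citet{Janz2026}. Our comparisons hold for each data set separately, and the usual rate follows from them.

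\subsection{Main Results}
We obtain three results.
\begin{enumerate}[(a)]
\item For any base kernel and any landmark points, the kernel of \citet{Chen2017} dominates $k$ with factor $N-1$, the number of edges of the tree. This factor is optimal for every tree (Theorem~\ref{thm:general}).
\item For kernels of Sobolev type on a dyadic tree of depth $L$, a version of the kernel with a polynomial trend dominates $k$ with factor $O(1+\min\{L,\log(1/\eta)\})$. Here $\eta$ is the relative separation of the landmark points, which is a constant for a fixed grid (Theorem~\ref{thm:sobolev}). Neither the trend nor the logarithm can be dropped in general.
\item With grid landmark points, $\cI(K_{\hh},\lambda)$ and $\cI(K,\lambda)$ agree up to a constant factor for all data sets and all $\lambda$ (Theorem~\ref{thm:logdet}).
\end{enumerate}

Several ingredients come from earlier work. The decomposition of the kernel into one term per node is in the appendix of \citet{Chen2017}. Bounding a sum of local components by the Cauchy--Schwarz inequality is standard for additive Schwarz methods \citep{Xu1992}. Prediction with a trend is universal kriging \citep{Chiles2012}. Hierarchies of point masses that annihilate polynomials appear in \citet{Tausch2003} and \citet{Harbrecht2022}, and our multilevel estimate is modeled on the classical ones for piecewise polynomials \citep{Dorronsoro1985,Oswald1994}. The proof of (c) uses a stopping rule in the style of \citet{Birman1967} and the maximin ordering \citep{Guinness2018,Schaefer2021}.

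\section{Domination for an Arbitrary Base Kernel}\label{sec:general}
We describe the construction through its action on point masses. This description exposes an identity from which domination follows, and it accommodates a trend with no extra work.

\subsection{Hierarchical Composition with a Trend}
Let $k$ be positive-definite on $S$. Let $T$ be a rooted tree with $N>1$ nodes, in which the set $Ch(p)$ of children of each nonleaf node $p$ has at least two elements. Each node $i$ has a cell $S_i$. The root has the cell $S$, and the cells of the children of $p$ partition $S_p$.

Fix a finite-dimensional space $\cG$ of functions on $S$, called the \emph{trend}. We call $\mu\in\cM(S)$ a \emph{contrast} if $\mu(g)=0$ for all $g\in\cG$. When $\cG=\{0\}$, every $\mu$ is a contrast. Each nonleaf node $p$ has a finite set $\ud{X}_p\subset S_p$ of landmark points. We always assume that this set is \emph{admissible}: the matrix $K(\ud{X}_p,\ud{X}_p)$ is invertible, and no nonzero $g\in\cG$ vanishes on all of $\ud{X}_p$.

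Let $A_p\mu$ be the element $\sigma\in\cM(\ud{X}_p)$ that minimizes $\|\mu-\sigma\|_k$ subject to $\mu-\sigma$ being a contrast. By admissibility, it exists and is unique. It is characterized by the condition that $\mu-A_p\mu$ is a contrast orthogonal to all contrasts in $\cM(\ud{X}_p)$. Hence, $A_p$ is linear, it fixes $\cM(\ud{X}_p)$, and it acts on contrasts as the orthogonal projection onto the contrasts in $\cM(\ud{X}_p)$.

Given $\mu\in\cM(S)$, let $u_j(\mu)$ be its restriction to $S_j$ for each leaf $j$. Moving up the tree, define
\begin{equation}\label{eqn:ue}
u_p=A_p\sum_{i\in Ch(p)}u_i,\qquad
e_i=u_i-A_pu_i\quad\text{for } i\in Ch(p),\qquad
e_{\text{root}}=u_{\text{root}}.
\end{equation}
Both $u_i$ and $e_i$ are linear in $\mu$, and both vanish if $\mu$ has no mass in $S_i$. The hierarchical kernel with trend $\cG$ is
\begin{equation}\label{eqn:kh}
k_{\hh}(\bx,\bx'):=\sum_{i\in T}\inprod{e_i(\delta_{\bx})}{e_i(\delta_{\bx'})}_k,
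\qquad\text{so that}\qquad
\|\mu\|_{\hh}^2:=\|\mu\|_{k_{\hh}}^2=\sum_{i\in T}\|e_i(\mu)\|_k^2.
\end{equation}

\begin{lemma}\label{lem:identity}
\begin{enumerate}[(i)]
\item We have $\sum_{i\in T}e_i(\mu)=\mu$, and $e_i(\mu)$ is a contrast for each nonroot node $i$.
\item Let $p$ be any node and let $\mu,\mu'\in\cM(S_p)$ be contrasts. Then the sum of $\inprod{e_i(\mu)}{e_i(\mu')}_k$ over $p$ and its ancestors equals $\inprod{u_p(\mu)}{u_p(\mu')}_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eqn:ue}, $\sum_{i\in Ch(p)}u_i=u_p+\sum_{i\in Ch(p)}e_i$. By induction, the restriction of $\mu$ to $S_p$ equals $u_p$ plus the sum of the $e_i$ over the proper descendants of $p$. These $e_i$ are contrasts by the definition of the maps $A_q$. Taking $p$ to be the root gives (i).

In (ii), the same formula shows that $u_p(\mu)$ and $u_p(\mu')$ are contrasts. Let $i$ lie on the path from $p$ to the root and have parent $q$. Then $u_q=A_qu_i$ is an orthogonal projection of $u_i$, and $e_i$ is the complementary component. Therefore,
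\[
\inprod{u_i(\mu)}{u_i(\mu')}_k=\inprod{e_i(\mu)}{e_i(\mu')}_k+\inprod{u_q(\mu)}{u_q(\mu')}_k.
\]
Summing along the path gives the claim.
\end{proof}

\begin{proposition}\label{prop:same}
A contrast $\mu$ supported in one leaf cell satisfies $\|\mu\|_{\hh}=\|\mu\|_k$. If $\cG=\{0\}$, then $k_{\hh}$ is the kernel of \citet{Chen2017}.
\end{proposition}

\begin{proof}
The first statement is Lemma~\ref{lem:identity}(ii) for a leaf. For the second, let $p$ be the deepest node whose cell contains both $\bx$ and $\bx'$. Only $p$ and its ancestors contribute to~\eqref{eqn:kh}, so $k_{\hh}(\bx,\bx')=\inprod{u_p(\delta_{\bx})}{u_p(\delta_{\bx'})}_k$. This is $k(\bx,\bx')$ if $p$ is a leaf. Otherwise, let $(j,j_1,\ldots,j_t=p)$ be the path from the leaf of $\bx$ to $p$. The row vector of coefficients of $u_p(\delta_{\bx})$ is
\[
\bm{c}(\bx)=k(\bx,\ud{X}_{j_1})K(\ud{X}_{j_1},\ud{X}_{j_1})^{-1}K(\ud{X}_{j_1},\ud{X}_{j_2})K(\ud{X}_{j_2},\ud{X}_{j_2})^{-1}\cdots K(\ud{X}_p,\ud{X}_p)^{-1}.
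\]
Thus $k_{\hh}(\bx,\bx')=\bm{c}(\bx)K(\ud{X}_p,\ud{X}_p)\bm{c}(\bx')^T$, which is the expanded definition in \citet[Section 2.2]{Chen2017}.
\end{proof}

\subsection{The Optimal Factor}
The following result contains Theorem 6 of \citet{Chen2017} and has the same hypotheses when $\cG=\{0\}$.

\begin{theorem}\label{thm:general}
If $\cG=\{0\}$, then
\[
k\preceq(N-1)\,k_{\hh}.
\]
For any trend, $k\preceq Nk_{\hh}$. Moreover, for every tree $T$ and every $\gamma<N-1$, there exist a partitioned domain, landmark points, and a strictly positive-definite $k$ for which $k\preceq\gamma k_{\hh}$ fails with $\cG=\{0\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:identity}(i) and the Cauchy--Schwarz inequality,
\[
\|\mu\|_k^2=\Big\|\sum_{i\in T}e_i\Big\|_k^2\le N\sum_{i\in T}\|e_i\|_k^2=N\|\mu\|_{\hh}^2.
\]
If $\cG=\{0\}$ and $i$ is a child of the root, then $e_i$ is orthogonal to $e_{\text{root}}\in\cM(\ud{X}_{\text{root}})$. Treating $e_i+e_{\text{root}}$ as a single term replaces $N$ by $N-1$.

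For optimality, we make all the nonroot $e_i$ nearly equal. Fix $R>N$. Going down the tree, we assign a unit vector $\bm{v}_p\in\real^2$ and a number $t_p$ to each nonleaf node, starting with any $\bm{v}_{\text{root}}$ and with $t_{\text{root}}=0$. Since $p$ has at least two children, we can choose numbers $\tau_i$, $i\in Ch(p)$, with $|\tau_i|\ge R$ and $\sum_i\tau_i=t_p$. Put
\[
\bm{a}_i=\tau_i\bm{v}_p+\bm{v}_p^{\perp},
\]
where $\perp$ denotes counterclockwise rotation by a right angle. If $i$ is not a leaf, write $\bm{a}_i=t_i\bm{v}_i$, choosing the sign so that the angle between $\bm{v}_i$ and $\bm{v}_p$ is at most $1/R$.

Let $S$ consist of $N$ distinct points $\bx_i$, $i\in T$, partitioned so that $\bx_i\in S_i$. Take $\ud{X}_p=\{\bx_p\}$. Define $\phi(\bx_p)=\bm{v}_p$ for nonleaf nodes and $\phi(\bx_j)=\bm{a}_j$ for leaves, extend $\phi$ linearly to $\cM(S)$, and let $k(\bx,\bx')=\phi(\bx)^T\phi(\bx')$. For $\mu=\sum_{j\text{ leaf}}\delta_{\bx_j}$, induction from the leaves gives $\phi(u_i)=\bm{a}_i$ and $\phi(e_i)=\bm{v}_p^{\perp}$ for $i\in Ch(p)$, and $\phi(e_{\text{root}})=\bm{0}$. Hence,
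\[
\|\mu\|_{\hh}^2=N-1\quad\text{and}\quad\|\mu\|_k\ge(N-1)\cos(N/R).
\]
For large $R$, we obtain $\|\mu\|_k^2>\gamma\|\mu\|_{\hh}^2$. Adding $\epsilon>0$ to the diagonal of $k$ makes it strictly positive-definite, and the inequality persists for small $\epsilon$ by continuity.
\end{proof}

The example in the proof is artificial, but the Gaussian kernel always comes within a factor of two of it.

\begin{proposition}\label{prop:gauss}
Let $k$ be a Gaussian kernel on $S\subset\real^d$, let $\cG=\{0\}$, and let every leaf cell have a nonempty interior. For any landmark points, $k\preceq\gamma k_{\hh}$ implies $\gamma\ge(N+1)/2$.
\end{proposition}

\begin{proof}
Identify $\delta_{\bx}$ with $k(\bx,\cdot)$ in the reproducing kernel Hilbert space of $k$ on $\real^d$. This space is infinite-dimensional and consists of real-analytic functions, so $\cM(S_j)$ is dense in it for each leaf $j$. Choose a unit vector $w$ orthogonal to every $\cM(\ud{X}_p)$, and let $\mu_j\in\cM(S_j)$ tend to $w$. For $\mu=\sum_j\mu_j$, the $e_j$ at the leaves tend to $w$ and all the other $e_i$ tend to zero. If there are $J$ leaves, then $\|\mu\|_{\hh}^2\to J$ and $\|\mu\|_k^2\to J^2$. Hence $\gamma\ge J\ge(N+1)/2$.
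\end{proof}

\section{Domination for Kernels of Sobolev Type}\label{sec:sobolev}
For kernels of finite smoothness, one may hope that the $e_i$ from different cells and scales are nearly orthogonal. We show that a polynomial trend makes this true.

\subsection{Partitioning and Landmark Points}\label{sec:setting}
Let $S=[0,1)^d$, let $s>d/2$, and put
\[
\nu=s-d/2\quad\text{and}\quad m=\lfloor s\rfloor+1.
\]
We say that $k$ is of \emph{Sobolev type} if there are constants $c_1,c_2>0$ such that
\begin{equation}\label{eqn:sobolev}
c_1\|\mu\|_k^2\le\int_{\real^d}|\hat{\mu}(\bw)|^2(1+|\bw|^2)^{-s}\,d\bw\le c_2\|\mu\|_k^2
\quad\text{for all }\mu\in\cM(S),
\end{equation}
where the hat denotes the Fourier transform. Equivalently, $\|\mu\|_k$ is comparable to the supremum of $|\mu(f)|$ over the unit ball of $H^s(\real^d)$. Every Mat\'ern kernel of smoothness $\nu>0$ has this property, and stationarity is not required. From now on, $c$ and $C$ are positive constants that depend only on $d$, $s$, $c_1$, and $c_2$, unless stated otherwise.

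The tree is \emph{dyadic} if each nonleaf cell is split into $2^d$ congruent half-open cubes. Leaves may lie at different depths. We denote the largest depth by $L$ and the side length of $S_i$ by $h_i$. The tree is \emph{complete} if all leaves have depth $L$. The \emph{polynomial trend} is the space $\cG$ of polynomials of total degree less than $m$.

Distances in $S$ are measured in the maximum norm. For a leaf $j$, let $\ud{X}_j$ stand for the closure of $S_j$. The landmark points are \emph{$\eta$-separated}, $0<\eta\le1$, if for each nonleaf $p$ and each $i\in Ch(p)$:
\begin{enumerate}
\item distinct points of $\ud{X}_p$ are at least $\eta h_p$ apart;
\item each point of $\ud{X}_p\backslash\ud{X}_i$ is at distance at least $\eta h_p$ from $\ud{X}_i$.
\end{enumerate}
For example, the \emph{grid} of a cube $\bz+[0,h)^d$ is the set $\bz+(h/m)\{0,\ldots,m-1\}^d$. It has $r=m^d$ points and is admissible for the polynomial trend. Grid landmark points are $\eta$-separated with $\eta=1/(2m)$.

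\subsection{A Factor Independent of the Tree}
The next theorem needs a multilevel estimate, so its proof is given in Appendix~\ref{sec:proof.sobolev}.

\begin{theorem}\label{thm:sobolev}
Let $k$ be of Sobolev type, let the tree be dyadic, and let $\cG$ be the polynomial trend. For any admissible landmark points,
\[
k\preceq C\,L\,k_{\hh}.
\]
If the landmark points are $\eta$-separated, then also
\[
k\preceq C\,\big(1+\log(1/\eta)\big)\,k_{\hh}.
\]
The constant $C$ does not depend on the tree, the landmark points, or their number.
\end{theorem}

The first bound covers random landmark points, because $r\ge\dim\cG$ points drawn independently from a density are almost surely admissible. The second bound gives a constant factor for the grid. The following result shows that the trend is essential, even for the grid.

\begin{proposition}\label{prop:notrend}
Let $d\ge2$, $k(\bx,\bx')=\exp(-\|\bx-\bx'\|_2)$, and $\cG=\{0\}$. On a complete dyadic tree, let each $\ud{X}_p$ be the copy in $S_p$ of a fixed finite nonempty set $Y\subset[0,1)^d$. For large $L$, the relation $k\preceq\gamma k_{\hh}$ implies $\gamma\ge cN^{1-1/d}$, where $c$ depends on $d$ and $Y$.
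\end{proposition}

\begin{proof}
This kernel is of Sobolev type with $s=(d+1)/2$. Let $h$ be the side length of the cells at depth $L-1$, and let $Y=\{\by_1,\ldots,\by_r\}$. Let $g=\sum_ja_jk(\cdot,h\by_j)$ interpolate the constant $1$ on $hY$. Then $\|\bm{a}\|_1\ge1$, and for $\bx\in[0,1)^d$,
\[
1-g(h\bx)=g(h\by_1)-g(h\bx)=h\sum_ja_j\big(\|\bx-\by_j\|_2-\|\by_1-\by_j\|_2\big)+O(h^2\|\bm{a}\|_1).
\]
The supremum over $\bx$ of the absolute value of the sum is a norm of $\bm{a}$. Indeed, if the sum vanishes on the cube, then by analyticity it vanishes on the connected set $\real^d\backslash Y$, and differentiability at $\by_j$ forces $a_j=0$. Hence, for small $h$, some $\bx\in[0,1)^d$ satisfies $|1-g(h\bx)|\ge ch$.

For each of the $h^{-d}$ nodes $p$ at depth $L-1$, let $\bx_p$ be the copy of $\bx$ in $S_p$ and let $\mu_p=\delta_{\bx_p}-A_p\delta_{\bx_p}$. Then $\mu_p(1)=1-g(h\bx)$. Comparing $A_p\delta_{\bx_p}$ with a unit mass at one landmark point gives $\|\mu_p\|_k^2\le Ch$. For $\mu=\sum_p\mu_p$, we have $e_j=\mu_p$ at the leaf $j$ containing $\bx_p$, and all the other $e_i$ vanish. Thus $\|\mu\|_{\hh}^2\le Ch^{1-d}$. Testing against a smooth compactly supported function equal to $1$ on $S$ gives $\|\mu\|_k^2\ge c\,\mu(1)^2\ge ch^{2-2d}$. The claim follows because $N$ is comparable to $h^{-d}$.
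\end{proof}

With the trend, the orders $L$ and $\log(1/\eta)$ cannot be improved in general.

\begin{proposition}\label{prop:log}
Let $k$ be a Mat\'ern kernel with $d\ge2$ and $\nu>1$, and let $\cG$ be the polynomial trend. On the complete dyadic tree of depth $L$, there are admissible $\eta$-separated landmark points with $\log(1/\eta)\le CL$ for which $k\preceq\gamma k_{\hh}$ implies $\gamma\ge cL$.
\end{proposition}

\begin{proof}
The points $\bm{\alpha}/(m+1)$, with $\bm{\alpha}\in\integer_{\ge0}^d$ and $\sum_l\alpha_l<m$, form an admissible set of size $\dim\cG$. Let $Z$ consist of these points and $(0,m/(m+1),0,\ldots,0)$. Up to a multiple, the only contrast on $Z$ is the $m$th difference along the second axis. It is supported in the hyperplane $x_1=0$.

Put $\epsilon=2^{-L-1}$. For $t=0,\ldots,L$, let $Z_t=(1/2+t\epsilon/L,0,\ldots,0)+\epsilon Z$. For $t\ge1$, let $Z_{-t}$ be the reflection of $Z_t$ in the hyperplane $x_1=1/2$. The $m$th differences $\zeta_t$ on the sets $Z_t$, $|t|\le L$, are equally spaced translates of each other. Give the root the landmark points $Z_0$. For $1\le t<L$, give the landmark points $Z_{\pm t}$ to the node of depth $t$ whose cell contains them. Give all other nonleaf nodes the copy of $Z$ in their cells. All landmark points and all cell vertices lie in $\eta\integer^d$ with $\eta=\epsilon/(L(m+1))$, which yields the separation.

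Let $\mu=\zeta_L-\zeta_{-L}$ and $\rho=\inprod{\zeta_1}{\zeta_0}_k/\|\zeta_0\|_k^2\in[-1,1]$. By stationarity, the $u_i$ at depth $t\ge1$ on the two paths to the leaves containing $Z_{\pm L}$ are $\pm\rho^{L-t}\zeta_{\pm t}$. They cancel at the root, and all other $u_i$ vanish. Thus at most $2L$ of the $e_i$ are nonzero, and each has norm at most $\|\zeta_1-\zeta_0\|_k$. Since $|\hat{\zeta}_0(\bw)|\le C\min\{1,(\epsilon|\bw|)^m\}$,
\[
\|\mu\|_{\hh}^2\le2L\|\zeta_1-\zeta_0\|_k^2
\le CL\frac{\epsilon^2}{L^2}\int\min\{1,(\epsilon|\bw|)^{2m}\}\,|\bw|^{2-2s}\,d\bw\le\frac{C\epsilon^{2\nu}}{L}.
\]
The integral converges because $m>s$ and $\nu>1$. On the other hand, testing $\mu$ against a smooth bump of width $\epsilon/(m+1)$ at one of its atoms gives $\|\mu\|_k^2\ge c\epsilon^{2\nu}$.
\end{proof}

\section{Matrix View}
We now check that the trend keeps the matrix structure intact. We then show that domination has not been obtained by making the kernel matrix too large.

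\subsection{Structure and Cost}
Let $X$ be a list of $n$ training points and let $X_i$ consist of those in $S_i$. Denote by $\bm{w}_p(\bx)$ the coefficient vector of $A_p\delta_{\bx}$. If the column vector $\bm{g}(\bx)$ lists a basis of $\cG$ and $G_p$ has the rows $\bm{g}(\bz)^T$, $\bz\in\ud{X}_p$, then
\[
\begin{bmatrix}K(\ud{X}_p,\ud{X}_p)&G_p\\G_p^T&0\end{bmatrix}
\begin{bmatrix}\bm{w}_p(\bx)\\ \bm{\theta}\end{bmatrix}
=\begin{bmatrix}k(\ud{X}_p,\bx)\\ \bm{g}(\bx)\end{bmatrix}
\]
for a multiplier $\bm{\theta}$. Put $R_p(\bx,\bx')=\inprod{\delta_{\bx}-A_p\delta_{\bx}}{\delta_{\bx'}-A_p\delta_{\bx'}}_k$. Grouping the terms of~\eqref{eqn:kh} by node gives the following description of $K_{\hh}$.
\begin{enumerate}
\item For a leaf $i$ with parent $p$, the matrix $U_i$ has the rows $\bm{w}_p(\bx)^T$, $\bx\in X_i$.
\item For a nonleaf node $i$ with parent $p$, the matrix $W_i$ has the rows $\bm{w}_p(\bz)^T$, $\bz\in\ud{X}_i$, and $U_i$ stacks the blocks $U_jW_i$, $j\in Ch(i)$.
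\item We set $\Sigma_{\text{root}}=K(\ud{X}_{\text{root}},\ud{X}_{\text{root}})$, and $\Sigma_i=R_p(\ud{X}_i,\ud{X}_i)+W_i\Sigma_pW_i^T$ for a nonleaf node $i$ with parent $p$.
\item The block of two distinct children $i,j$ of $p$ is $U_i\Sigma_pU_j^T$. The diagonal block of a leaf $i$ with parent $p$ is $R_p(X_i,X_i)+U_i\Sigma_pU_i^T$.
\end{enumerate}
This is the recursively low-rank format of \citet[Section 3]{Chen2017}, so their tree algorithms apply to $K_{\hh}+\lambda I$. Suppose that each node has a bounded number of children and at most $r$ landmark points, and that each leaf has at most $r$ training points. Once the tree is built, the memory cost is $O(Nr^2)$ and the arithmetic cost is $O(Nr^3)$. For $N=O(n/r)$, these are the original costs $O(nr)$ and $O(nr^2)$.

For the grid, $r$ is a constant. Splitting every cube that has more than $r$ training points gives $N=O(n)$ if the points are $cn^{-1/d}$ apart. It gives $N=O(n\log n)$ if they are $n^{-C}$ apart, because at most $n$ cubes are split at each depth.

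\subsection{Log-Determinant}\label{sec:logdet}
In the setting of Theorem~\ref{thm:sobolev} with $d\ge2$, the reverse relation $k_{\hh}\preceq\gamma k$ fails for every $\gamma$. Indeed, it would make $k_{\hh}$ continuous. For $r+1$ distinct points $Y$ on the common face of two sibling cells, $K_{\hh}(Y,Y)$ would then be a limit of off-diagonal blocks of rank at most $r$, contradicting strict positive-definiteness. A reverse comparison does hold for the log-determinant.

For a dyadic cube $Q\subset S$, not necessarily a cell of $T$, let $h_Q$ be its side length and let $n_Q$ be the number of training points in it. Call $Q$ \emph{heavy} if $n_Qh_Q^{2\nu}>\lambda$, and define
\[
D(X,\lambda)=\#\{\text{heavy cubes}\}+\min\{1,n/\lambda\}.
\]
The following theorem is proved in Appendix~\ref{sec:proof.logdet}.

\begin{theorem}\label{thm:logdet}
In the setting of Theorem~\ref{thm:sobolev}, use grid landmark points. For every list $X$ of points in $S$, possibly with repetitions, and every $\lambda>0$, both $\cI(K,\lambda)$ and $\cI(K_{\hh},\lambda)$ lie between $c\,D(X,\lambda)$ and $C\,D(X,\lambda)$. In particular,
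\[
c\,\cI(K,\lambda)\le\cI(K_{\hh},\lambda)\le C\,\cI(K,\lambda).
\]
\end{theorem}

As a consequence, a standard error bound for regression with the base kernel transfers to the hierarchical kernel on every data set.

\begin{corollary}\label{cor:krr}
In the setting of Theorem~\ref{thm:logdet}, let $y_j=f(\bx_j)+\xi_j$, where $f\in\cH_k$ and the $\xi_j$ are independent with mean zero and variance at most $\sigma^2$. The estimate $f_{\hh}(\bx)=k_{\hh}(\bx,X)(K_{\hh}+\lambda I)^{-1}\by$ satisfies
\[
\frac1n\sum_{j=1}^n\mathbb{E}\big(f_{\hh}(\bx_j)-f(\bx_j)\big)^2\le\frac Cn\Big(\lambda\|f\|_{\cH_k}^2+\sigma^2\,\cI(K,\lambda)\Big).
\]
For $\lambda=n^{d/(2s+d)}$, the right-hand side is at most $C(\|f\|_{\cH_k}^2+\sigma^2)\,n^{-2s/(2s+d)}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sobolev} and~\eqref{eqn:rkhs}, $f(X)=K_{\hh}^{1/2}\bm{a}$ with $\|\bm{a}\|_2^2\le C\|f\|_{\cH_k}^2$. The total squared bias is $\|\lambda(K_{\hh}+\lambda I)^{-1}K_{\hh}^{1/2}\bm{a}\|_2^2\le\lambda\|\bm{a}\|_2^2/4$. If $\kappa_j$ are the eigenvalues of $K_{\hh}$, the total variance is at most $\sigma^2\sum_j\kappa_j^2/(\kappa_j+\lambda)^2\le\sigma^2\cI(K_{\hh},\lambda)$. Theorem~\ref{thm:logdet} gives the first bound.

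At most $\min\{2^{d\ell},2^{-2\nu\ell}n/\lambda\}$ cubes of side length $2^{-\ell}$ are heavy. Summing over $\ell$ gives $D(X,\lambda)\le C(n/\lambda)^{d/(2s)}$ for $\lambda\le n$, and the second bound follows.
\end{proof}

\section{Concluding Remarks}
The hierarchically compositional kernel is positive-definite with a margin: it dominates its base kernel, and the worst-case factor is exactly the number of edges of the tree. For kernels of Sobolev type, a polynomial trend and a fixed grid of landmark points reduce this factor to a constant. They also preserve the information gain of every data set up to a constant, at a cost linear in the size of the tree.

The results differ in scope. Theorem~\ref{thm:general} applies to the original kernel with any partitioning. Theorems~\ref{thm:sobolev} and~\ref{thm:logdet} concern the modified kernel on dyadic cubes, and we have not proved them for the random projection trees recommended by \citet{Chen2017}. Their constants depend on the dimension, and the required number of landmark points grows exponentially with it. They are therefore most relevant to low-dimensional problems such as spatial statistics. We have not evaluated the modified kernel experimentally.

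\appendix
\section{Proof of Theorem~\ref{thm:sobolev}}\label{sec:proof.sobolev}
We test the identity $\mu=\sum_ie_i$ against a function $f\in H^s(\real^d)$. Each $e_i$ sees $f$ only on a small set and only modulo polynomials. We bound the total amount of $f$ seen by all nodes.

\paragraph{Classical facts.}
For $0<\delta\le1$, put
\[
\|f\|_{t,\delta}^2=\int(\delta^{-2}+|\bw|^2)^t|\hat f(\bw)|^2\,d\bw,
\qquad\|f\|_t=\|f\|_{t,1}\le\|f\|_{t,\delta}.
\]
Let $|f|_{H^t(Q)}$ be the Sobolev seminorm of order $t$ on a cube $Q$, in the sense of Slobodeckij if $t$ is not an integer. For any family of disjoint cubes,
\begin{equation}\label{eqn:additive}
\sum_Q|f|_{H^t(Q)}^2\le|f|_{H^t(\real^d)}^2\le C\int|\bw|^{2t}|\hat f(\bw)|^2\,d\bw.
\end{equation}
Fix $t_0=s-\nu/2\in(d/2,s)$. Let $t\in\{t_0,s,m\}$, let $f\in H^t(\real^d)$, and let $Q$ have side length $h$, with $\delta\le h\le1$. The following facts follow by scaling from the case of unit cubes.
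\begin{enumerate}[(F1)]
\item There is a function $g$, equal to $f$ on $\overline Q$, with $\|g\|_{t,\delta}\le C(\delta^{-t}\|f\|_{L^2(Q)}+|f|_{H^t(Q)})$. This uses the extension operator of \citet[Chapter VI]{Stein1970}, which is bounded on both $L^2$ and $H^t$. Fractional orders follow by interpolation \citep{DeVore1993}.
\item There is a polynomial $q$ of degree less than $t$ with $\|f-q\|_{L^2(Q)}\le Ch^t|f|_{H^t(Q)}$ \citep{Dupont1980}. Such a polynomial has $|q|_{H^t(Q)}=0$.
\item If half-open cubes $R$ of side length $\delta$ tile $\real^d$, then $\sum_R\sup_R|f|^2\le C\delta^{2t-d}\|f\|_{t,\delta}^2$. This is the Sobolev embedding on each $R$, together with~\eqref{eqn:additive}.
\item Let the points of a finite set $Z$ be at least $\delta$ apart. Any values $b_{\bz}$ on $Z$ are taken by a function $g$ that is supported within distance $\delta/2$ of $Z$ and satisfies $\|g\|_{s,\delta}^2\le C\delta^{-2\nu}\sum_{\bz}b_{\bz}^2$. To see this, use disjoint smooth bumps of width $\delta$, compute the norms of orders $0$ and $m$, and apply H\"older's inequality in frequency.
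\end{enumerate}
Apply (F2), and then (F1) with $\delta=h$ to $f-q$. For $t\in\{s,m\}$, we obtain $q\in\cG$ and $g$ such that
\begin{equation}\label{eqn:local}
f=q+g\ \text{ on }\overline Q,\qquad
\|g\|_{s,h}\le h^{t-s}\|g\|_{t,h}\le Ch^{t-s}|f|_{H^t(Q)}.
\end{equation}

\paragraph{Arbitrary landmark points.}
For a node $i$ with parent $p$, define the seminorm
\[
\beta_i(f)=\inf\big\{\|g\|_s: f=q+g\text{ on }\ud{X}_i\cup\ud{X}_p\text{ for some }q\in\cG\big\}.
\]
Recall that $\ud{X}_i=\overline{S_i}$ for a leaf. Since $e_i$ is a contrast supported on $\ud{X}_i\cup\ud{X}_p$, condition~\eqref{eqn:sobolev} gives $|e_i(f)|\le C\|e_i\|_k\,\beta_i(f)$. Lemma~\ref{lem:identity}(i) and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eqn:dual}
|\mu(f)|^2\le C\|\mu\|_{\hh}^2\Big(\|f\|_s^2+\sum_{i\ne\text{root}}\beta_i(f)^2\Big).
\end{equation}
Let $T_\ell$ be the set of nodes of depth $\ell\ge1$, and let $h=2^{-\ell}$. Applying~\eqref{eqn:local} on the cells of their parents and using~\eqref{eqn:additive}, we get
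\begin{equation}\label{eqn:level}
\sum_{i\in T_\ell}\beta_i(f)^2\le Ch^{2(t-s)}\int|\bw|^{2t}|\hat f(\bw)|^2\,d\bw,\qquad t\in\{s,m\}.
\end{equation}
With $t=s$, the sum in~\eqref{eqn:dual} is at most $CL\|f\|_s^2$. Taking the supremum over $\|f\|_s\le1$ proves the first bound.

\paragraph{Separated landmark points.}
Define
\[
B_\ell=\int b(2^{-\ell}|\bw|)\,|\bw|^{2s}|\hat f(\bw)|^2\,d\bw,
\qquad
b(\rho)=\begin{cases}
\rho^{2(m-s)},&\rho\le1,\\
1,&1<\rho\le1/\eta,\\
(\eta\rho)^{2(t_0-s)},&\rho>1/\eta.
\end{cases}
\]
Since $t_0<s<m$, both tails of $\sum_\ell b(2^{-\ell}|\bw|)$ are geometric. Hence $\sum_\ell B_\ell\le C(1+\log(1/\eta))\|f\|_s^2$. We shall prove
\begin{equation}\label{eqn:goal}
\sum_{i\in T_\ell}\beta_i(f)^2\le CB_\ell+C\sum_{j\in T_\ell,\ j\text{ leaf}}|f|_{H^s(S_j)}^2.
\end{equation}
The leaf cells of all depths are disjoint, so by~\eqref{eqn:additive} the last terms add up over $\ell$ to at most $C\|f\|_s^2$. The second bound then follows from~\eqref{eqn:dual}.

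Fix $\ell$, and put $h=2^{-\ell}$ and $\delta=\eta h$. Split $f=f_1+f_2+f_3$ by restricting $\hat f$ to $|\bw|\le1/h$, to $1/h<|\bw|\le1/\delta$, and to $|\bw|>1/\delta$, respectively. Inequality~\eqref{eqn:level}, with $t=m$ for $f_1$ and $t=s$ for $f_2$, shows that these two parts contribute at most $CB_\ell$. It remains to treat $f_3$.

For $i\in T_\ell$ with parent $p$, let $Z_i=\ud{X}_i\cup\ud{X}_p$ if $i$ is not a leaf, and let $Z_i=\ud{X}_p\backslash\overline{S_i}$ if it is. The points of $Z_i$ are at least $\delta$ apart. Put
\[
E_i=\delta^{-2\nu}\sum_{\bz\in Z_i}f_3(\bz)^2+\delta^{-2s}\|f_3\|_{L^2(S_i)}^2.
\]
A half-open cube of side length $\delta$ contains at most one point of each $Z_i$, and it meets $Z_i$ for at most $4^d$ nodes $i\in T_\ell$. Thus, by (F3) and the frequency support of $f_3$,
\begin{equation}\label{eqn:high}
\sum_{i\in T_\ell}E_i\le C\delta^{2(t_0-s)}\|f_3\|_{t_0,\delta}^2\le CB_\ell.
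\end{equation}
If $i$ is not a leaf, (F4) gives $\beta_i(f_3)^2\le CE_i$.

Now let $j\in T_\ell$ be a leaf, and put
\[
a_j=|f|_{H^s(S_j)}+h^{m-s}|f_1|_{H^m(S_j)}+|f_2|_{H^s(S_j)}.
\]
Applying~\eqref{eqn:local} to $f$, $f_1$, and $f_2$, we write $f_3=q+g$ on $S_j$, with $q\in\cG$ and $\|g\|_{s,h}\le Ca_j$. Since $\cG$ is finite-dimensional, scaling gives $|q|_{H^s(S_j)}\le Ch^{-s}\|q\|_{L^2(S_j)}$. Substituting $q=f_3-g$ on the right, we obtain
\[
|f_3|_{H^s(S_j)}\le|q|_{H^s(S_j)}+|g|_{H^s(S_j)}\le C\big(h^{-s}\|f_3\|_{L^2(S_j)}+a_j\big).
\]
By (F1), some $g_1$ equals $f_3$ on $\overline{S_j}$ and satisfies $\|g_1\|_{s,\delta}^2\le C(E_j+a_j^2)$. By (F4), some $g_2$ equals $f_3-g_1$ on $Z_j$ and satisfies
\[
\|g_2\|_s^2\le C\delta^{-2\nu}\sum_{\bz\in Z_j}\big(f_3(\bz)^2+g_1(\bz)^2\big)\le C\big(E_j+\|g_1\|_{s,\delta}^2\big),
\]
where the last step uses (F3) with $t=s$. By the second separation condition, $g_2$ vanishes on $\overline{S_j}$. Hence $g_1+g_2=f_3$ on $\overline{S_j}\cup\ud{X}_p$, and $\beta_j(f_3)^2\le C(E_j+a_j^2)$.

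By~\eqref{eqn:additive}, the sum of $a_j^2$ over the leaves in $T_\ell$ is bounded by the right-hand side of~\eqref{eqn:goal}. Together with~\eqref{eqn:high}, this proves~\eqref{eqn:goal} and the theorem.

\section{Proof of Theorem~\ref{thm:logdet}}\label{sec:proof.logdet}
Write $D=D(X,\lambda)$. It suffices to prove the three inequalities
\begin{equation}\label{eqn:cycle}
\cI(K,\lambda)\le C\,\cI(K_{\hh},\lambda),\qquad
\cI(K_{\hh},\lambda)\le CD,\qquad
D\le C\,\cI(K,\lambda).
\end{equation}
The first follows from Theorem~\ref{thm:sobolev}, because $\log(1+\gamma t)\le\gamma\log(1+t)$ for $\gamma\ge1$ and $t\ge0$. The second needs a local bound on $k_{\hh}$.

Let $Y_Q$ denote the grid of a dyadic cube $Q$. For each $\bx\in Q$, tensor-product Lagrange interpolation gives coefficients $c_{\bz}$ such that
\begin{equation}\label{eqn:lagrange}
\delta_{\bx}-\sum_{\bz\in Y_Q}c_{\bz}\delta_{\bz}\ \text{ is a contrast}\quad\text{and}\quad\sum_{\bz\in Y_Q}|c_{\bz}|\le C.
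\end{equation}

\begin{lemma}\label{lem:local}
We have $k_{\hh}(\bx,\bx)\le C$ for all $\bx\in S$. Every contrast $\mu$ supported in a dyadic cube $Q$ satisfies $\|\mu\|_{\hh}\le Ch_Q^{\nu}|\mu|_1$.
\end{lemma}

\begin{proof}
For such a contrast, Taylor's theorem gives $|\hat\mu(\bw)|\le C|\mu|_1\min\{1,(h_Q|\bw|)^m\}$. Inserting this in~\eqref{eqn:sobolev} yields
\begin{equation}\label{eqn:base.local}
\|\mu\|_k\le Ch_Q^{\nu}|\mu|_1.
\end{equation}
By~\eqref{eqn:lagrange} and the minimizing property of $A_p$, it follows that $\|\delta_{\bx}-A_p\delta_{\bx}\|_k\le Ch_p^{\nu}$ for $\bx\in S_p$. If $i$ is the child of $p$ whose cell contains $\bx$, then
\[
\delta_{\bx}-u_p(\delta_{\bx})=(\delta_{\bx}-A_p\delta_{\bx})+A_p\big(\delta_{\bx}-u_i(\delta_{\bx})\big).
\]
The map $A_p$ does not increase the norm of the contrast $\delta_{\bx}-u_i(\delta_{\bx})$. Summing a geometric series from the leaf upward, and using $e_i(\delta_{\bx})=u_i(\delta_{\bx})-u_p(\delta_{\bx})$, we obtain
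\begin{equation}\label{eqn:path}
\|\delta_{\bx}-u_p(\delta_{\bx})\|_k\le Ch_p^{\nu}\quad\text{and}\quad\|e_i(\delta_{\bx})\|_k\le Ch_p^{\nu}.
\end{equation}
Since $k(\bx,\bx)\le C$, these bounds and~\eqref{eqn:kh} give $k_{\hh}(\bx,\bx)\le C$.

If $Q$ lies in a leaf cell, the second claim follows from Proposition~\ref{prop:same} and~\eqref{eqn:base.local}. Otherwise, $Q=S_p$ for a nonleaf node $p$. By~\eqref{eqn:path} and the triangle inequality over the atoms of $\mu$, the proper descendants of $p$ contribute at most $Ch_p^{2\nu}|\mu|_1^2$ to $\|\mu\|_{\hh}^2$. By Lemma~\ref{lem:identity}(ii), the remaining nodes contribute $\|u_p(\mu)\|_k^2$. Finally, $\|u_p(\mu)\|_k\le\|\mu\|_k+Ch_p^{\nu}|\mu|_1$ by~\eqref{eqn:path}, and~\eqref{eqn:base.local} applies.
\end{proof}

Suppose first that $n\le\lambda$. Then no cube is heavy and $D=n/\lambda$. The remaining inequalities follow from $\cI(K_{\hh},\lambda)\le\operatorname{tr}K_{\hh}/\lambda$ and $\cI(K,\lambda)\ge\log(1+\operatorname{tr}K/\lambda)$, because $k(\bx,\bx)\ge c$.

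From now on, let $n>\lambda$, and let $M$ be the number of heavy cubes. It is finite, and $S$ is heavy, so $M\le D\le2M$. The parent of a heavy cube is heavy. We use the chain rule for vectors $v_1,v_2,\ldots$ with Gram matrix $\Gamma$:
\begin{equation}\label{eqn:chain}
\log\det(I+\Gamma)=\sum_j\log(1+\tau_j),\qquad
\tau_j=\min_{\bm{b}}\Big\{\Big\|v_j-\sum_{l<j}b_lv_l\Big\|^2+\|\bm{b}\|_2^2\Big\}.
\end{equation}
It results from appending the $j$th unit vector to $v_j$ and applying Gram--Schmidt orthogonalization. The left-hand side does not depend on the order of the vectors, and so it cannot decrease when vectors are inserted.

\paragraph{Upper bound.}
Use the inner product of $k_{\hh}$. List first the vectors $h_Q^{-\nu}\delta_{\bz}$, for heavy $Q$ and $\bz\in Y_Q$, with larger cubes before smaller ones. Then list the vectors $\lambda^{-1/2}\delta_{\bx}$ for the training points. By~\eqref{eqn:chain}, $\cI(K_{\hh},\lambda)\le\sum_j\tau_j$.

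The first group has $m^dM$ vectors, and each has $\tau_j\le C$. For $Q=S$, take $\bm{b}=\bm{0}$ and use Lemma~\ref{lem:local}. For any other $Q$, apply~\eqref{eqn:lagrange} and Lemma~\ref{lem:local} in its parent, whose grid appears earlier in the list.

For a training point $\bx$, let $Q$ be the smallest heavy cube containing it. Taking $b_{\bz}=\lambda^{-1/2}h_Q^{\nu}c_{\bz}$ from~\eqref{eqn:lagrange}, Lemma~\ref{lem:local} gives $\tau_j\le Ch_Q^{2\nu}/\lambda$. The points assigned to $Q$ lie in its children that are not heavy, so there are at most $2^d\lambda(h_Q/2)^{-2\nu}$ of them. Together they contribute at most $C$. Hence $\cI(K_{\hh},\lambda)\le CM$.

\paragraph{Lower bound.}
Go through the heavy cubes from smallest to largest. Keep $Q$ if its center is at distance at least $4h_Q$ from the centers of all cubes kept so far. Then:
\begin{enumerate}[(P1)]
\item the centers of two kept cubes $Q,Q'$ are at least $4\max\{h_Q,h_{Q'}\}$ apart;
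\item for each heavy $Q$, there is a kept $Q'$ with $h_{Q'}\le h_Q$ whose center is at distance less than $4h_Q$ from that of $Q$.
\end{enumerate}
Order the kept cubes as $Q_1,Q_2,\ldots$, with centers $\bz_j$ and side lengths $a_j$, so that each $\bz_j$ is a remaining center farthest from the set of earlier ones. Let $\ell_j$ be its distance from that set, with $\ell_1=4$. The sequence $\ell_j$ is nonincreasing, and $\ell_j\ge4a_j$ by (P1). For each $0<h\le1$, every kept center is at distance less than $h$ from some $\bz_j$ with $\ell_j\ge h$.

We first count the heavy cubes. Given a heavy $Q$ of side length $h$, take $Q'$ from (P2). Then take $\bz_j$ with $\ell_j\ge h$ at distance less than $h$ from the center of $Q'$. Either $Q_j=Q'$, or (P1) gives $4a_j<h$. In both cases $a_j\le h\le\ell_j$, and the center of $Q$ is at distance less than $5h$ from $\bz_j$. For given $j$ and $h$, at most $10^d$ dyadic cubes have this property. Therefore,
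\begin{equation}\label{eqn:count}
M\le10^d\sum_j\big(1+\log_2(\ell_j/a_j)\big)\le C\sum_j\log(\ell_j/a_j).
\end{equation}

Now use the inner product of $k$, and let $v_j$ be $(\lambda n_{Q_j})^{-1/2}$ times the sum of $\delta_{\bx}$ over the training points in $Q_j$. The cubes $Q_j$ are disjoint, so the Gram matrix is $\Gamma=V^TKV/\lambda$, where $V$ has orthonormal columns. By eigenvalue interlacing, $\cI(K,\lambda)\ge\log\det(I+\Gamma)$.

Let $\varphi_j$ be a scaled copy of a fixed smooth bump that equals $1$ within distance $\ell_j/8$ of $\bz_j$ and vanishes beyond distance $\ell_j/2$. Then $\|\varphi_j\|_s\le C\ell_j^{-\nu}$ and $\varphi_j=1$ on $Q_j$. By (P1), each earlier cube is at distance at least $7\ell_j/8$ from $\bz_j$, so $v_l(\varphi_j)=0$ for $l<j$. Testing against $\varphi_j$ and using that $Q_j$ is heavy, we find
\[
\tau_j\ge c\,\ell_j^{2\nu}\,v_j(\varphi_j)^2=c\,\ell_j^{2\nu}\,n_{Q_j}/\lambda\ge c\,(\ell_j/a_j)^{2\nu}.
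\]
We may assume $c\le1$, and then $\log(1+ct)\ge c\log(1+t)$. Thus~\eqref{eqn:chain} and~\eqref{eqn:count} give
\[
\cI(K,\lambda)\ge2\nu c\sum_j\log(\ell_j/a_j)\ge M/C.
\]
This is the last inequality in~\eqref{eqn:cycle}, and the proof is complete.

\end{document}
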